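# A short proof of Grossberg's learning theorem for bounded solutions of some nonlinear functional-differential systems

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This note gives a short proof of Theorem 1 of Grossberg [1], under its original hypotheses. The theorem concerns bounded solutions of networks with nonnegative data and couplings. It says that a fixed, persistently presented pattern is learned, provided that every source which signals persistently also samples persistently. The equations are

$$\dot x_i=A\,x_i+\sum_{j\in J}B_j\,z_{ji}+\theta_i\,C, \tag{1}$$

$$\dot z_{ji}=D_j\,z_{ji}+E_j\,x_i, \tag{2}$$

for $t\ge0$, with $i$ and $j$ in finite sets $I$ and $J$. The pattern is a probability vector $(\theta_i)$, and $C=C(t)$ is the total input. The coefficients $A,B_j,D_j,E_j$ may depend on $t$ and on the history of the whole solution up to time $t$. Along the solution they are continuous functions of $t$, and we regard them as such. The quantities of interest are the probabilities

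$$X_i=\frac{x_i}{x},\qquad y_{ji}=\frac{z_{ji}}{z_j},\qquad\text{where}\quad x=\sum_{i\in I}x_i,\quad z_j=\sum_{i\in I}z_{ji}.$$

A typical example from [1] has $I=J$, negative constants $A$ and $D_j$, and coefficients $B_j$, $E_j$ that are positive multiples of the delayed signal $\max(x_j(t-\tau)-\Gamma_j,\,0)$.

The theorem is announced in [1] without proof. Grossberg's full treatment is [2], and he proves more general theorems, allowing path weights, in [3]. His method starts from the equations for the probabilities,

$$\dot X_i=\sum_j\frac{B_jz_j}{x}(y_{ji}-X_i)+\frac Cx(\theta_i-X_i),\qquad \dot y_{ji}=\frac{E_jx}{z_j}(X_i-y_{ji}).$$

It classifies their oscillations, as in [1, Proposition 1], and finds the limits in the resulting cases. (This description rests on [1] and on my recollection of [2] and [3], whose full texts I have not had at hand.) In present-day language these equations form a consensus system with a fixed leader. The continuous-time consensus theorems of Moreau [4], Hendrickx and Tsitsiklis [5], and Shi and Johansson [6] require bounded or mutually comparable couplings, which are not assumed here.

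The proof below needs neither the equations for the probabilities nor any analysis of oscillations. It rests on two observations. First, for a constant $r$, the differences $x_i-rx$ and $z_{ji}-rz_j$ again satisfy (1) and (2), with $\theta_i-r$ in place of $\theta_i$. Second, because probabilities sum to one, lower bounds suffice. One integration over an interval of fixed length then gives both the existence and the value of $\lim X_i$.

The tools are classical: integrating factors, the argument behind l'Hôpital's rule, and the device of estimating a lower limit in terms of itself. Reading the coefficients along a fixed solution is also standard; see [5, Corollary 1]. The distinction between integrable and nonintegrable couplings is already present in Grossberg's hypotheses, and is central in [5] and [6]. No result of [1]–[6] is used.

**2. Main result.** Write

$$\Phi(t,s)=\exp\int_s^tA(v)\,dv,\qquad d_j(t)=\exp\Big(-\int_0^tD_j(v)\,dv\Big).$$

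THEOREM 1 (Grossberg). *Consider a solution of* (1) *and* (2) *with continuous nonnegative initial data and input, and with coefficients continuous in $t$. Suppose that*

(i) *$B_j\ge0$ and $E_j\ge0$ for every $j$;*

(ii) *for every $j$, $\int_0^\infty B_j=\infty$ implies $\int_0^\infty E_j=\infty$;*

(iii) *$\int_0^\infty C=\infty$;*

(iv) *for some $K_1,K_2>0$,*

$$\int_T^{T+t}\Phi(T+t,v)\,C(v)\,dv\ge K_1\qquad(T\ge0,\ t\ge K_2);$$

(v) *all $x_i$ and $z_{ji}$ are bounded.*

*Then $X_i(t)\to\theta_i$ as $t\to\infty$, and every $y_{ji}(t)$ has a limit $P_{ji}$. If $\int_0^\infty E_j=\infty$, then $P_{ji}=\theta_i$. At any time when $E_j(t)=0$, one has $\dot y_{ji}(t)=0$.*

Statements about $y_{ji}$ refer to times at which it is defined. The proof shows that $z_j$ is either positive for all large $t$ or identically zero, and that the latter cannot happen when $\int_0^\infty E_j=\infty$.

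Informally, $X_i(t)$ is a weighted mean of an earlier value of $X_i$, recent values of the $y_{ji}$, and $\theta_i$. The weight of $\theta_i$ stays away from zero, while each source $j$ either follows $X_i$ or loses its influence. So $X_i$ cannot keep returning to a level below $\theta_i$.

PROOF. *Step 1. Bounds.* The functions $\Phi(0,t)x_i$ and $d_jz_{ji}$ solve a linear system whose coefficients, forcing and initial values are all nonnegative. Its Picard iterates are nonnegative, so $x_i\ge0$ and $z_{ji}\ge0$. By (v), choose $M>0$ with $x\le M$ and all $z_j\le M$.

Summing (1) over $i$ gives $\dot x\ge Ax+C$, and hence

$$x(t)\ge\Phi(t,s)\,x(s)+\int_s^t\Phi(t,v)\,C(v)\,dv\qquad(t\ge s\ge0).$$

By (iv), the second term gives $x\ge K_1$ on $[K_2,\infty)$. The first term then bounds $\Phi$. Thus

$$x(t)\ge K_1,\qquad \Phi(t,s)\le M/K_1\qquad(t\ge s\ge K_2). \tag{3}$$

*Step 2. Sources that lose their influence.* By (2),

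$$(d_jz_{ji})'=d_jE_jx_i\ge0,\qquad (d_jz_j)'=d_jE_jx\ge0. \tag{4}$$

Since $y_{ji}=(d_jz_{ji})/(d_jz_j)$, this shows that $\dot y_{ji}=0$ whenever $E_j=0$.

If $z_j\equiv0$, then $E_j=0$ on $[K_2,\infty)$ by (3) and (4). Such an index contributes nothing to (1), and we discard it. Every remaining $z_j$ is positive for large $t$, by (4).

Let $S$ be the set of $j$ for which $d_jz_j\to\infty$, and suppose $j\notin S$. The nondecreasing functions $d_jz_{ji}\le d_jz_j$ then have finite limits, the second of which is positive. So $y_{ji}$ converges. Moreover, for large $t$,

$$(\log d_jz_j)'=E_j\,x/z_j\ge (K_1/M)\,E_j,$$

so $\int_0^\infty E_j<\infty$. Therefore $S$ contains every $j$ with $\int_0^\infty E_j=\infty$. By (ii), the function

$$b=\sum_{j\notin S}B_j$$

is integrable on $[0,\infty)$. It remains to prove that $X_i\to\theta_i$, and that $y_{ji}\to\theta_i$ for $j\in S$.

*Step 3. Comparison with a constant.* Fix $i$ and let $q=\liminf_{t\to\infty}X_i(t)\in[0,1]$. For any real $r<q$, put

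$$u=x_i-rx,\qquad w_j=z_{ji}-rz_j.$$

By (1) and its sum over $i$,

$$\dot u=Au+\sum_jB_jw_j+(\theta_i-r)\,C. \tag{5}$$

Let $\delta=(q-r)/2$. For large $t$ we have $u\ge\delta x>0$, and so, by (4),

$$(d_jw_j)'=d_jE_ju\ge\delta\,(d_jz_j)'.$$

If $j\in S$, it follows that $d_jw_j\to\infty$. Hence eventually $w_j>0$, that is, $y_{ji}>r$. As $r<q$ was arbitrary,

$$\liminf_{t\to\infty}y_{ji}(t)\ge q\qquad(j\in S). \tag{6}$$

If $j\notin S$, we still have $w_j\ge-z_j\ge-M$.

Suppose now that $q<\theta_i$. For large $t$, equation (5) gives

$$\dot u\ge Au+(\theta_i-q)\,C-Mb.$$

Integrate over $[t-K_2,t]$ with the factor $\Phi(t,\cdot)$. Using $u(t-K_2)>0$, (iv) and (3), we obtain for large $t$

$$M\,(X_i(t)-r)\ \ge\ u(t)\ \ge\ (\theta_i-q)K_1-\frac{M^2}{K_1}\int_{t-K_2}^t b(v)\,dv.$$

The last integral tends to zero. Taking lower limits gives

$$M(q-r)\ge(\theta_i-q)K_1,$$

which is false when $r$ is close to $q$. Thus $\liminf X_i\ge\theta_i$ for every $i$. Since $\sum_kX_k=\sum_k\theta_k=1$,

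$$\limsup X_i\le1-\sum_{k\ne i}\liminf X_k\le\theta_i .$$

Hence $X_i\to\theta_i$. For $j\in S$, (6) gives $\liminf y_{ji}\ge\theta_i$ for every $i$, and the same summation gives $y_{ji}\to\theta_i$. ∎

The proof uses no bound on the coefficients or the input, no sign condition on $A$ or $D_j$, and no relation between $I$ and $J$. It does not use (iii), which follows from the other hypotheses: (iv) and (3) give $\int_{t-K_2}^tC\ge K_1^2/M$ for all $t\ge2K_2$.

Hypothesis (ii) enters only through the integrability of $b$, and it cannot be omitted. Take a single source $j$ with $A=-2$, $B_j=C=1$, $D_j=E_j=0$ and $z_j(0)=1$. All the other hypotheses hold, but $X_i\to\frac12(\theta_i+y_{ji}(0))$. A source that keeps signalling without sampling can therefore bias the output permanently.
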